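\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{enumitem}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Condition}{Condition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A\arabic{Lemma}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\Q}{\mathbf Q}
\newcommand{\I}{\mathbf I}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hone}{\mathcal H_1}
\newcommand{\Shat}{\hat{\mathcal S}}
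\allowdisplaybreaks

\begin{document}

\title{Knockoffs with arbitrary response guides for directional FDR control in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-X knockoffs can be made more powerful by letting the response decide which features receive well-separated knockoffs.
The existing finite-sample guarantee for this strategy covers one guide, the response plus Gaussian noise of a prescribed variance, and it places two extra constraints on the knockoffs.
We prove that the prespecified directional false discovery rate (FDR) can be controlled for \emph{every} guide with a known likelihood, with no extra constraints, any number of knockoffs per feature, and unknown noise variance.
The constraints are replaced by a thinning step, and the earlier theorem is the special case in which nothing is thinned.
In particular, the guide can be noise-free: it may round the inner products of the features with the response.
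When the rounded values permit consistent screening, the resulting filter asymptotically matches, to any given tolerance, the best response-free knockoff filter built with knowledge of the true coefficients.
In multiple comparisons to a control it attains the oracle power at the optimal signal threshold, whereas the earlier filter has vanishing power until the squared signal is twice as large, and no fixed noise level closes the gap in power.
\end{abstract}

\section{Introduction}
An investigator searching for mutations that confer drug resistance cares about effects of one sign, and expects only a few candidates to have them.
Effort spent on the other candidates is wasted.
The best evidence about which candidates deserve attention, however, lies in the same response that must later justify the discoveries.
We ask how freely that response may be consulted, and how much power consulting it must cost.

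We consider the model
\begin{equation}\label{eq:model}
\y\sim\mathcal N(\X\bbeta,\sigma^2\I_n),
\end{equation}
where $\bbeta\in\mathbb R^p$ and $\sigma>0$ are unknown.
The fixed design $\X$ has rank $p<n$ and columns $\X_j$ of unit length, and $\Sig\equiv\X^\top\X$.
For a target sign $d\in\{\pm1\}$ and a selected set $\Shat\subseteq[p]$, the \emph{prespecified directional FDR} is
\begin{equation}\label{eq:fdr}
\mathrm{FDR}^d_{\mathrm{dir}}\equiv\E\bigl(\mathrm{FDP}^d_{\mathrm{dir}}\bigr),\qquad
\mathrm{FDP}^d_{\mathrm{dir}}\equiv\frac{|\{j\in\Shat:d\beta_j\le0\}|}{|\Shat|\vee1}.
\end{equation}
We call $j$ \emph{null} when $d\beta_j\le0$.

The knockoff filter of \citet{BC15} builds its negative controls without seeing $\y$.
\citet[Theorem~1]{FTMK26} showed that \eqref{eq:fdr} can still be controlled when the construction is guided by a particular noisy copy of $\y$, provided the knockoffs obey two additional linear constraints.
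They leave open how to choose the noise more adaptively, which they expect to need further constraints, how to define signs when each feature has several knockoffs, and how to allocate separation in a theoretically grounded way.

We first develop the \emph{thinned knockoff filter}, which controls \eqref{eq:fdr} in finite samples for an arbitrary guide and any number of knockoffs, without additional constraints (Theorem~\ref{thm:main}).
This contains the earlier theorem and answers the validity part of the first two questions.

We then use this freedom to remove the noise.
A guide that rounds $\X^\top\y$ retains nearly all the information useful for screening, yet for small separations the subsequent test statistics behave almost as if the response had not been consulted (Theorem~\ref{thm:free}).
This leads to an allocation rule with asymptotically oracle power (Theorem~\ref{thm:oracle}).
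Finally, we prove that guiding by a noisy response cannot achieve the same (Theorem~\ref{thm:mcc} and Proposition~\ref{prop:ceiling}).

\subsection{Review of the response-guided knockoff filter}\label{sec:review}
A knockoff matrix with separation parameters $\mathbf s\ge0$ satisfies $\tilde\X^\top\tilde\X=\Sig$ and $\X^\top\tilde\X=\Sig-\diag\{\mathbf s\}$.
This forces $\diag\{\mathbf s\}\preceq2\Sig$, so the features compete for separation.
For a fixed knockoff matrix, the contrasts
\[
Z_j\equiv(\X_j-\tilde\X_j)^\top\y\sim\mathcal N(s_j\beta_j,\,2s_j\sigma^2)
\]
are independent.
Each feature receives a statistic $W_j$ that changes sign when $\X_j$ and $\tilde\X_j$ are exchanged, and a sign estimate $S_j\equiv\sign(Z_j)\sign(W_j)$ \citep{BC19}.

For an index set $\mathcal J$ of nonzero statistics and an integer $K\ge1$, \emph{Selective SeqStep+} (SSS+) reports $\{j\in\mathcal J:W_j\ge\hat t\}$, where
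\begin{equation}\label{eq:sss}
\hat t\equiv\min\Bigl\{t\in\{|W_j|:j\in\mathcal J\}:\ 1+\#\{j\in\mathcal J:W_j\le-t\}\le\alpha K\,\#\{j\in\mathcal J:W_j\ge t\}\Bigr\}
\end{equation}
and $\min\emptyset\equiv\infty$.
The \emph{signed-knockoff filter} of \citet{FTMK26} takes $K=1$ and $\mathcal J=\{j:S_j=d\}$.
Their \emph{response-guided} filter first draws $\tilde\y\mid\y\sim\mathcal N(\y,s_y^2\I_n)$, where $s_y^2$ is the sample variance of $\y$.
It chooses $\tilde\X$ using $\tilde\y$, subject to
\begin{equation}\label{eq:constraints}
\tilde\X^\top\tilde\y=\X^\top\tilde\y,\qquad \tilde\X^\top\mathbf 1=\X^\top\mathbf 1,
\end{equation}
and then runs the signed-knockoff filter.

Section~\ref{sec:methods} presents our filter, its error guarantees and an implementation.
Section~\ref{sec:results} gives the power results, and Section~\ref{sec:discussion} discusses their limitations.
All proofs are in Appendix~\ref{app:proofs}.

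\section{Methods}\label{sec:methods}
A \emph{guide} is a random element $G$ whose conditional law given $\y$ has a known density $q(g\mid\y)$ with respect to a fixed $\sigma$-finite measure.
Any random seed used to build the knockoffs is part of $G$, and all rules are assumed measurable.
Examples include $\y$ plus Gaussian noise whose variance is any positive function of $\y$, and every deterministic function of $\y$ with countable range.

\subsection{A naive approach to arbitrary guides}
Building ordinary knockoffs from $G$ and making no correction can fail completely.
Let $\Sig=\I_p$, $\bbeta=\mathbf 0$ and $d=+1$.
Fix an integer $m\ge1/\alpha$ and let $n\ge p+m$.
Give the $m$ features with the largest $\X_j^\top\y$ knockoffs taken from a fixed orthonormal set orthogonal to $\X$, and put $W_j=Z_j$.
As $p\to\infty$, these $m$ values of $\X_j^\top\y/\sigma$ diverge, while the values $\tilde\X_j^\top\y/\sigma$ remain standard normal.
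All $m$ features are therefore selected with probability tending to one, and the FDR tends to one.
The correction below measures the advantage that the guide has given to each original feature and removes it.

\subsection{Sign estimates for multiple knockoffs}
We allow $K\ge1$ knockoffs per feature, with the Gram structure of \citet{EK19}.

\begin{Condition}[Feasibility]\label{cond:gram}
The integer $K$, the vector $\mathbf s\ge0$ and the matrices $\X^{(1)},\dots,\X^{(K)}$ are functions of $G$. With $\X^{(0)}\equiv\X$,
\[
\X^{(a)\top}\X^{(b)}=\Sig-1_{\{a\ne b\}}\diag\{\mathbf s\},\qquad 0\le a,b\le K.
\]
\end{Condition}

Let $\mathcal A\equiv\{j:s_j>0\}$ be the set of \emph{active} features.
Such matrices exist whenever $K\diag\{\mathbf s\}\preceq(K+1)\Sig$ and $n\ge p+K|\mathcal A|$ (Lemma~\ref{lem:geometry}).

Write $U_{j,a}(\y)\equiv\X_j^{(a)\top}\y$, reading the index $a$ modulo $K+1$.
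Lemma~\ref{lem:geometry} also provides commuting orthogonal matrices $\Q_j$, $j\in\mathcal A$, that cycle the copies of feature $j$ and fix all other columns.
Thus, with $\Q^{\mathbf a}\equiv\prod_{j\in\mathcal A}\Q_j^{a_j}$,
\begin{equation}\label{eq:shift}
U_{j,b}(\Q^{\mathbf a}\y)=U_{j,b+a_j}(\y).
\end{equation}
For $K=1$, $\Q_j$ is the reflection along $\X_j-\tilde\X_j$.
The \emph{orbit} of $\y$ is the finite set of all $\Q^{\mathbf a}\y$.
A function of $(G,\y)$ is \emph{invariant} if, with $G$ held fixed, it is constant on each orbit.

\begin{Condition}[Equivariance]\label{cond:equi}
Each $j\in\mathcal A$ has an invariant score $M_j\ge0$.
When $M_j>0$, it has a winning copy $w_j\in\{0,\dots,K\}$ such that, with $G$ held fixed, $w_j(\Q^{\mathbf a}\y)=w_j(\y)-a_j$ modulo $K+1$.
We set $W_j=M_j$ if $w_j=0$ and $W_j=-M_j$ otherwise, with $W_j=0$ if $M_j=0$ or $j\notin\mathcal A$.
\end{Condition}

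For instance, $w_j$ can be the unique copy that enters the lasso path first and $M_j$ its entry point, with $M_j=0$ in the case of a tie.
For $K=1$, the usual sufficiency and anti-symmetry conditions imply Condition~\ref{cond:equi}.
We estimate the sign by comparing the winner with the \emph{average} copy:
\begin{equation}\label{eq:sign}
S_j\equiv\sign\Bigl(U_{j,w_j}-\frac1{K+1}\sum_{a=0}^KU_{j,a}\Bigr).
\end{equation}
This quantity is invariant, and it equals $\sign(Z_j)\sign(W_j)$ when $K=1$.
To see why the average appears, ignore the guide.
Given the orbit, a copy with value $u$ is the original with probability proportional to $\exp(\beta_ju/\sigma^2)$.
If $S_j=d$ and $d\beta_j\le0$, Jensen's inequality shows that the winner is the original with probability at most $1/(K+1)$.

\subsection{Thinned knockoff filter}\label{sec:filter}
The influence of the guide on feature $j$ is summarised by one number.

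\begin{Condition}[Odds bound]\label{cond:odds}
For $j\in\mathcal A$, the quantity $\rho_j\in[0,\infty]$ is invariant. At every response $\y$ with $W_j>0$ and $\rho_j<\infty$,
\[
q(G\mid\y)\le\rho_j\,q(G\mid\Q_j^c\y),\qquad c=1,\dots,K.
\]
\end{Condition}

This condition restricts neither the guide nor the knockoffs.
One can always take $\rho_j$ to be the largest ratio $q(G\mid\y')/q(G\mid\Q_j^c\y')$ over $c$ and over the points $\y'$ of the orbit at which $W_j>0$, with $0/0\equiv0$.
Any invariant upper bound also serves.
Neither choice involves $\bbeta$ or $\sigma$.

\begin{algorithm}[H]
\caption{\bf Thinned knockoff filter}\label{alg:main}
\begin{algorithmic}[1]
\Require response $\y$; design $\X$; guide density $q$; target sign $d$; level $\alpha\in(0,1)$
\Ensure A discovery list $\Shat$
\State Draw $G\sim q(\cdot\mid\y)$
\State Choose $K$, $\mathbf s$ and the knockoffs from $G$ \Comment{Condition~\ref{cond:gram}}
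\State Compute $W_j$, $S_j$ and $\rho_j$ \Comment{Conditions~\ref{cond:equi} and~\ref{cond:odds}, equation~\eqref{eq:sign}}
\State $\mathcal J_d\gets\{j:W_j\ne0,\ S_j=d,\ \rho_j<\infty\}$
\State Independently keep each $j\in\mathcal J_d$ with probability $1\wedge\rho_j^{-1}$ if $W_j>0$, and $1\wedge\rho_j$ if $W_j<0$
\State \Return the output of SSS+ on the kept set $\mathcal J$ \Comment{equation~\eqref{eq:sss}}
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:model} with $n>p$.
For every guide, and all choices satisfying Conditions~\ref{cond:gram}--\ref{cond:odds}, the thinned knockoff filter satisfies
\[
\E\bigl(\mathrm{FDP}^d_{\mathrm{dir}}\mid G\bigr)\le\alpha\quad\text{almost surely}.
\]
In particular, $\mathrm{FDR}^d_{\mathrm{dir}}\le\alpha$ for all $\bbeta$ and $\sigma$.
The same holds if $d$ is replaced, in \eqref{eq:fdr} and in Step~4, by invariant feature-specific signs $d_j$, such as signs chosen from $G$.
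\end{Theorem}

A general guide makes the signs of the $W_j$ dependent, and thinning does not restore their independence.
It does bound the odds of each null sign given all the other signs, and this suffices for SSS+.
The following guides have explicit odds bounds.

\begin{enumerate}[label=(\roman*)]
\item \emph{The guide of \citet{FTMK26}.}
Under \eqref{eq:constraints}, each $\Q_j$ fixes $\tilde\y$ and $\mathbf 1$, and so preserves $s_y^2$ and $\|\tilde\y-\y\|$.
Hence $q$ is constant on orbits, we may take $\rho_j=1$, and Algorithm~\ref{alg:main} is their filter.
Their Theorem~1 is therefore a special case of ours.

\item \emph{Gaussian noise without constraints.}
Let $K=1$ and $G\mid\y\sim\mathcal N(\y,\tau^2\I_n)$, where $\tau>0$ is any function of $\|\y\|$.
Since $\Q_j\y=\y-(\X_j-\tilde\X_j)Z_j/s_j$, we may take $\rho_j=\exp\{S_j|Z_j|(\X_j-\tilde\X_j)^\top G/(s_j\tau^2)\}$.

\item \emph{A noisy nonlinear fit.}
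Let $K=1$ and let $G$ be a vector $F(\y)$ plus independent Laplace noise of scale $h$, where $\|F(\y)-F(\y')\|_1\le L\|\X^\top(\y-\y')\|_1$.
We may take $\rho_j=\exp(L|Z_j|/h)$.

\item \emph{Box guides.}
Suppose that $G$ is a discrete function of $\y$ and that each event $\{G=g\}$ has the form $\{\|\y\|\in I_0,\ \X_j^\top\y\in I_j\text{ for all }j\}$.
We may take $\rho_j=1$ if $U_{j,0},\dots,U_{j,K}$ all lie in $I_j$, and $\rho_j=\infty$ otherwise.
This covers any finite, adaptively chosen sequence of yes-or-no questions, each about $\|\y\|$ or about one inner product $\X_j^\top\y$.
\end{enumerate}

\subsection{Related literature}
The closest work is \citet{FTMK26}.
The problem, the idea of guiding the separation parameters, and the use of reflections to compare guide likelihoods are theirs, and their argument builds on the conditioning of \citet{BC19}.
Inference conditional on a possibly randomised look at the data is the principle behind \citet{FST14}, \citet{TT18} and \citet{LDWR25}.

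Our keeping probabilities are Metropolis acceptance probabilities, which \citet{BCJW21} use to sample model-X knockoffs.
The leave-one-out analysis of SSS+ under dependence is due to \citet{BCS20}, and \citet{LSRCS22} give it for a general null probability.
\citet{Zhang26} uses conditional odds bounds to adjust the nominal level.
Here the odds are bounded through the likelihood of the guide and corrected feature by feature.
Multiple knockoffs and the single-winner rule come from \citet{GZ19} and \citet{EK19}, who treat point nulls and response-free constructions.

\citet{LF21} introduced the oracle benchmark for fixed-X knockoffs and identified multiple comparisons to a control as a difficult example.
Our Lemma~\ref{lem:upper} is a variant of their log-odds analysis.
Conditional calibration \citep{FL22,LFL22} gives finite-sample FDR control by a different route.
Apart from the second statement of Theorem~\ref{thm:mcc}(a), our power comparisons concern knockoff filters only.

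\subsection{Extension to FDX and $k$-FWER control}
Call a guide \emph{separable} if, on every orbit, $q(G\mid\Q^{\mathbf a}\y)$ is a product of functions of the individual coordinates $a_j$.
Examples (i), (ii) and (iv) are separable.

\begin{Theorem}\label{thm:fdx}
In Theorem~\ref{thm:main}, suppose that the guide is separable.
Given $G$, the orbit of $\y$ and the kept set $\mathcal J$, the signs of $(W_j)_{j\in\mathcal J}$ are independent, and each null sign is positive with probability at most $1/(K+1)$.
Consequently, for $K=1$, replacing SSS+ by the FDP-SD procedure of \citet{Luo23} with parameters $(\alpha,\gamma)$ gives $\Prob(\mathrm{FDP}^d_{\mathrm{dir}}>\alpha)\le\gamma$.
Replacing it by the procedure of \citet{JS16} with parameters $(k,\alpha)$ bounds the probability of selecting at least $k$ nulls by $\alpha$.
\end{Theorem}

\subsection{A concrete implementation of the thinned knockoff filter}\label{sec:impl}
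From here on, $K=1$ and $d=+1$.
We call the following deterministic procedure the \emph{rounding filter}.
It has a grid width $h>0$ and a margin $\zeta>0$, and its validity does not depend on either.

\subsubsection{Stage 1: Rounding and screening}
The guide is $G_j\equiv h\lfloor\X_j^\top\y/h\rfloor$, $j\in[p]$.
This is a box guide, so the whole correction is to \emph{discard feature $j$ if $\tilde\X_j^\top\y$ rounds to a different value from $\X_j^\top\y$}.
From $G$, by any method, we compute a screened set $\Shat_0$ with $|\Shat_0|\le n-p$, effect estimates $\hat\beta_j>0$ for $j\in\Shat_0$, and an estimate $\hat\sigma>0$.
Put $\hat\theta_j\equiv\hat\beta_j/\hat\sigma$.

\subsubsection{Stage 2: Allocating the separation}
A \emph{plan} consists of cut-offs $t_j\in[0,1/\zeta]\cup\{\infty\}$ and separations $0<s_j\le1\wedge\hat\theta_j^{-3/2}$ for $j\in\Shat_0$, with $s_j=0$ elsewhere and $\diag\{\mathbf s\}\preceq2\Sig$.
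The cap on $s_j$ keeps the two inner products of a strong feature close together, while still letting the standardised mean of its contrast grow with $\hat\theta_j$.
The predicted proportions of positive and negative statistics are
\[
\hat\pi_\pm\equiv\frac1{|\Shat_0|}\sum_{j\in\Shat_0}\Phi\Bigl(\pm\hat\theta_j\sqrt{s_j/2}-t_j\Bigr),
\]
where $\Phi$ is the standard normal distribution function.
A plan is \emph{admissible} if $\hat\pi_-\le\alpha\hat\pi_+-\zeta$.
We choose an admissible plan whose $\hat\pi_+$ is within $\zeta$ of the supremum, and make no discoveries if there is none or if $\Shat_0=\emptyset$.
We then build ordinary knockoffs with separation $\mathbf s$ and use
\[
W_j\equiv\sign(Z_j)\,1_{\{|Z_j|\ge t_j\hat\sigma\sqrt{2s_j}\}}.
\]

\section{Results}\label{sec:results}
Let $\Hone\equiv\{j:\beta_j>0\}$ and $k\equiv|\Hone|$.
The true positive proportion is $\mathrm{TPP}\equiv|\Shat\cap\Hone|/k$, and the \emph{power} is its expectation.
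Limits are taken along a sequence of problems with $\alpha$ fixed.

We use two benchmarks.
The \emph{oracle power} $\Pi^*$ is the supremum of the power of the signed-knockoff filter over all response-free knockoff matrices and all statistics satisfying Condition~\ref{cond:equi}, where both may depend on $(\bbeta,\sigma)$.
A \emph{perturbation filter} with noise level $\tau>0$ draws $\tilde\y\mid\y\sim\mathcal N(\y,\tau^2\I_n)$, builds any knockoffs from $\tilde\y$ with $\tilde\X^\top\tilde\y=\X^\top\tilde\y$, and runs the signed-knockoff filter with any statistics satisfying Condition~\ref{cond:equi}.
Every implementation of the filter of \citet{FTMK26} is a perturbation filter with $\tau=s_y$.

\subsection{The cost of consulting the response}
For deterministic $\tau$, put $\kappa\equiv\tau^2/(\sigma^2+\tau^2)$.
Then $\y\mid\tilde\y\sim\mathcal N(\kappa\X\bbeta+(1-\kappa)\tilde\y,\kappa\sigma^2\I_n)$.
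Given $\tilde\y$ and the knockoffs, a perturbation filter therefore has independent contrasts
\begin{equation}\label{eq:shrink}
Z_j\sim\mathcal N(\kappa s_j\beta_j,\,2\kappa s_j\sigma^2).
\end{equation}
Its guide has noise variance $\sigma^2/(1-\kappa)$, and its effective separation is $\kappa s_j$.
Improving one worsens the other.
Rounding avoids this trade-off.

\begin{Theorem}\label{thm:free}
Use the guide of Stage~1 with a fixed width $h$, and let the knockoffs be any function of $G$.
On an enlarged probability space there are variables $Z_j^\circ$ which, given $G$, are independent $\mathcal N(s_j\beta_j,2s_j\sigma^2)$, and which satisfy, for every $j$ and $\delta>0$,
\[
\Prob\Bigl(j\in\mathcal A,\ \ s_j|\beta_j|+\sigma\sqrt{2s_j}\le\delta,\ \text{ and }\ \{Z_j\ne Z_j^\circ\text{ or }\rho_j=\infty\}\Bigr)\le5\sqrt{\frac\delta h+\frac\delta\sigma}.
\]
\end{Theorem}

The bound does not depend on $n$, $p$, the design, or the way in which $G$ is used.

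\subsection{Oracle power for general designs}
\begin{Assumption}[Consistent screening]\label{ass:screen}
We have $k\to\infty$, $\min_{j\in\Hone}\beta_j/\sigma\to\infty$, and $h$ is deterministic with $h/\sigma$ bounded away from zero.
Stage~1 satisfies $|\Shat_0\triangle\Hone|=o_P(k)$, $\hat\sigma/\sigma\to1$ in probability and, for each $\epsilon>0$,
\[
\#\{j\in\Shat_0\cap\Hone:|\hat\beta_j/\beta_j-1|>\epsilon\}=o_P(k).
\]
\end{Assumption}

Rounding moves each coordinate of $\X^\top\y$ by at most $h$.
For $h\asymp\sigma$, this is of smaller order than the usual bound $\sigma\sqrt{2\log p}$ on the largest noise coordinate.
The assumption does not force $\Pi^*\to1$, because the design may allow very little separation.

\begin{Theorem}\label{thm:oracle}
For every $\eta>0$ there is a margin $\zeta>0$, depending only on $\alpha$ and $\eta$, such that under Assumption~\ref{ass:screen} the rounding filter satisfies
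\[
\Prob(\mathrm{TPP}\ge\Pi^*-\eta)\to1.
\]
\end{Theorem}

\subsection{Multiple comparisons to a control}\label{sec:mcc}
Comparing $p$ treatments with one control group of the same size gives, after removing the intercept and normalising,
\[
\Sig=\{(p+1)\I_p-\mathbf 1\mathbf 1^\top\}/p.
\]
Let $p\to\infty$ and $n\ge p+k$.
Let $\Hone$ be a uniformly random subset of size $k$, with $\beta_j=b>0$ on $\Hone$ and $\beta_j=0$ elsewhere.
Power is also averaged over $\Hone$.
For constants $r,\mu>0$, assume
\[
b^2=2r\sigma^2\log p,\qquad \frac{b^2}{k\sigma^2}\to\mu^2,\qquad \Phi(-\mu)<\alpha\Phi(\mu).
\]

Here a version of the rounding filter with no tuning parameters suffices.
Put $\hat\sigma=\|\y\|/\sqrt n$, $h=2^{\lfloor\log_2\hat\sigma\rfloor}$ and $\Shat_0=\{j:G_j\ge\hat\sigma\sqrt{2\log p}\}$.
Then $(h,G_1,\dots,G_p,\Shat_0)$ is a box guide.
Build knockoffs that depend only on $\Shat_0$, with $s_j=2/(|\Shat_0|+1)$ on $\Shat_0$ and $s_j=0$ elsewhere, and take $W_j=Z_j$.
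Make no discoveries if $|\Shat_0|>n-p$.
The competing procedures below, other than the oracle, may be tuned to $(k,b,\sigma)$ but not to $\Hone$.

\begin{Theorem}\label{thm:mcc}
In this setting the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Pi^*\le\Phi(\mu)+o(1)$. If $r<1$, every procedure that controls \eqref{eq:fdr} at level $\alpha$ for all $\bbeta$ has power at most $\alpha+o(1)$.
\item If $r>1$, the power of the rounding filter just described tends to $\Phi(\mu)$.
\item If $r<2$, the power of every perturbation filter with $\tau=s_y$ tends to zero.
\item If $r>1$, every perturbation filter with any deterministic sequence of noise levels has power at most
\[
\min\Bigl\{\Phi(\mu_r),\ \frac{\mu_r}{1-\alpha}\Bigr\}+o(1),\qquad \mu_r\equiv\mu\sqrt{1-1/r}.
\]
\end{enumerate}
\end{Theorem}

For example, take $\alpha=0.1$ and $\mu=3$.
For every $r\in(1,2)$, the limiting power of the rounding filter exceeds $0.99$, while that of the filter of \citet{FTMK26} is zero.
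Even with the best deterministic noise level, the bound in (d) tends to zero as $r\downarrow1$.

\subsection{Few residual degrees of freedom}
The first constraint in \eqref{eq:constraints} has a separate cost, which persists even if screening is perfect.

\begin{Proposition}\label{prop:ceiling}
For every design and every $\bbeta$ with $k\ge1$, a perturbation filter with deterministic $\tau$ has power at most $\Phi\bigl((\tau/\sigma)\sqrt{1+(n-p)/k}\bigr)$.
If $k\to\infty$, $n-p=O(k)$ and $\|\X\bbeta\|^2=o(n\sigma^2)$, a perturbation filter with $\tau=s_y$ has power at most $\Phi\bigl(\sqrt{1+(n-p)/k}\bigr)+o(1)$.
\end{Proposition}

Take $\Sig=\I_p$, $k=\lceil\sqrt p\rceil$ and $n=p+2k$, with all nonzero coefficients equal to $b>0$.
The filter of \citet{FTMK26} has limiting power at most $\Phi(\sqrt3)<0.96$ throughout the range $\log p\ll b^2/\sigma^2\ll\sqrt p$.
In this range $\Pi^*\to1$.
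Assumption~\ref{ass:screen} also holds when $h\asymp\sigma$: screen the $k$ largest $G_j$, set $\hat\beta_j=G_j\vee h$, and estimate $\sigma$ by equating $2\Phi(h/\hat\sigma)-1$ to the proportion of $G_j$ in $\{-h,0\}$.
By Theorem~\ref{thm:oracle}, the limiting power of the rounding filter can be made arbitrarily close to one.

\section{Discussion}\label{sec:discussion}
Directional FDR control requires neither a particular perturbation of the response nor special knockoffs.
It is enough to know how the likelihood of the guide changes when a feature is exchanged with its copies.
This allows the guide to be chosen for power, and rounding removes the trade-off in \eqref{eq:shrink}.

Several limitations remain.
Theorem~\ref{thm:main} makes every guide valid, but not every guide useful: a guide that reveals which copy is the original leads to $\rho_j=\infty$.
For a non-separable guide, computing the smallest odds bound may require a search over an exponentially large orbit.
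The construction of Lemma~\ref{lem:geometry} uses $K$ residual dimensions per active feature.
The optimisation in Stage~2 is a concave maximisation when all $t_j=0$, but we do not give an efficient algorithm for the general case.
Finally, Theorems~\ref{thm:oracle} and~\ref{thm:mcc} are asymptotic, and we report no numerical experiments.
With moderate signals the rounding filter may discard many features, and the best guide in that regime is an open question.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Key lemmas for Theorems~\ref{thm:main} and~\ref{thm:fdx}}

\begin{Lemma}\label{lem:geometry}
Matrices satisfying Condition~\ref{cond:gram} exist if $K\diag\{\mathbf s\}\preceq(K+1)\Sig$ and $n\ge p+K|\mathcal A|$.
For any matrices satisfying that condition, there are commuting orthogonal matrices $\Q_j$, $j\in\mathcal A$, of order $K+1$, such that $\Q_j^\top\X_j^{(a)}=\X_j^{(a+1)}$ and $\Q_j^\top\X_i^{(a)}=\X_i^{(a)}$ for $i\ne j$.
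\end{Lemma}
\begin{proof}
Put $\mathbf D=\diag\{\mathbf s\}$ and $\X^{(a)}=\X(\I_p-\Sig^{-1}\mathbf D)+\mathbf E_a$ for $a\ge1$, where $\X^\top\mathbf E_a=0$.
Condition~\ref{cond:gram} becomes
\[
\mathbf E_a^\top\mathbf E_b=\mathbf D-\mathbf D\Sig^{-1}\mathbf D+1_{\{a=b\}}\mathbf D.
\]
The matrix with these blocks is orthogonally similar to a block-diagonal matrix with one block $(K+1)\mathbf D-K\mathbf D\Sig^{-1}\mathbf D$ and $K-1$ blocks $\mathbf D$.
It is thus positive semidefinite with rank at most $K|\mathcal A|$, and can be realised as a Gram matrix in the $(n-p)$-dimensional residual space.

For the second claim, let $V_j$ be the span of the differences $\X_j^{(a)}-\X_j^{(b)}$.
By Condition~\ref{cond:gram}, $V_j$ is orthogonal to every copy of every other feature, and to the average of the copies of feature $j$.
In particular, the spaces $V_j$ are mutually orthogonal.
The centred copies of feature $j$ span $V_j$ and have Gram matrix $s_j\{\I_{K+1}-\mathbf 1\mathbf 1^\top/(K+1)\}$, which is unchanged by a cyclic shift.
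The shift therefore defines an isometry of $V_j$ of order $K+1$.
Extend it by the identity on $V_j^\perp$ to obtain $\Q_j^\top$.
\end{proof}

Let $\mathcal V$ be the $\sigma$-field generated by $G$ and the orbit of $\y$.
Given $\mathcal V$, the quantities $M_j$, $S_j$, $\rho_j$, $d_j$ and $\mathcal J_d$ are fixed, and so is the set of nulls.
For $j\in\mathcal J_d$, define the label $L_j=\sign(W_j)$ if $j$ is kept, and $L_j=0$ otherwise.

\begin{Lemma}\label{lem:odds}
For every null $j\in\mathcal J_d$,
\[
K\,\Prob(L_j=1\mid\mathcal V,\mathbf L_{-j})\le\Prob(L_j=-1\mid\mathcal V,\mathbf L_{-j}).
\]
\end{Lemma}
\begin{proof}
Given $G$, the knockoffs are fixed and $\y$ has Lebesgue density proportional to
\[
q(G\mid\y)\exp\Bigl(-\frac{\|\y\|^2}{2\sigma^2}+\sum_{i=1}^p\frac{\beta_iU_{i,0}(\y)}{\sigma^2}\Bigr).
\]
The maps $\Q^{\mathbf a}$ form a finite group that preserves Lebesgue measure, the norm, and $U_{i,0}$ for inactive $i$.
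The group acts freely outside a finite union of proper subspaces.
Hence, given $\mathcal V$, we may fix a point $\y_0$ of the orbit and write $\y=\Q^{\mathbf a}\y_0$, where by \eqref{eq:shift}
\begin{equation}\label{eq:orbit}
\Prob(\mathbf a\mid\mathcal V)\propto q(G\mid\Q^{\mathbf a}\y_0)\prod_{i\in\mathcal A}\exp\{\beta_iU_{i,a_i}(\y_0)/\sigma^2\}.
\end{equation}

Condition also on $\mathbf a_{-j}$.
By Condition~\ref{cond:equi}, exactly one of the $K+1$ remaining points, say $\y'$, has $W_j>0$.
The others are $\Q_j^c\y'$ for $c=1,\dots,K$.
Put $u_c=U_{j,c}(\y')$ and $\bar u=K^{-1}\sum_{c=1}^Ku_c$.
Since $S_j=d_j$, we have $d_j(u_0-\bar u)>0$.
Since $d_j\beta_j\le0$, it follows that $\beta_ju_0\le\beta_j\bar u$.
Jensen's inequality and Condition~\ref{cond:odds} now give
\[
Kq(G\mid\y')e^{\beta_ju_0/\sigma^2}
\le q(G\mid\y')\sum_{c=1}^Ke^{\beta_ju_c/\sigma^2}
\le\rho_j\sum_{c=1}^Kq(G\mid\Q_j^c\y')e^{\beta_ju_c/\sigma^2}.
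\]
By \eqref{eq:orbit}, this says that
\[
K\,\Prob(W_j>0\mid\mathcal V,\mathbf a_{-j})\le\rho_j\,\Prob(W_j<0\mid\mathcal V,\mathbf a_{-j}).
\]
Multiplying by $1\wedge\rho_j^{-1}$, and using $\rho_j(1\wedge\rho_j^{-1})=1\wedge\rho_j$, gives the claimed inequality conditional on $(\mathcal V,\mathbf a_{-j})$.

Implement Step~5 with independent uniform variables.
Given $\mathcal V$, each $L_i$ is a function of $a_i$ and the $i$th uniform variable.
Conditioning further on the uniform variables with $i\ne j$ leaves the inequality unchanged and determines $\mathbf L_{-j}$.
The tower property completes the proof.
\end{proof}

The next lemma is the leave-one-out argument of \citet{BCS20}; see also \citet{LSRCS22}.
We include its proof to keep the paper self-contained.

\begin{Lemma}\label{lem:loo}
Let $(W_j)_{j\in\mathcal J}$ have fixed nonzero magnitudes.
If $K\Prob(W_j>0\mid\mathbf W_{-j})\le\Prob(W_j<0\mid\mathbf W_{-j})$ for each null $j$, then \eqref{eq:sss} has FDR at most $\alpha$.
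\end{Lemma}
\begin{proof}
Let $\hat t_j$ be the threshold obtained after replacing $W_j$ by $|W_j|$, and let $N_j=\#\{i\ne j:W_i\le-\hat t_j\}$.
Both depend only on $\mathbf W_{-j}$.
If $j$ is selected, then $\hat t=\hat t_j$ and $\alpha K|\Shat|\ge1+N_j$.
Therefore
\[
\mathrm{FDR}\le\alpha K\sum_{j\text{ null}}\E\frac{1_{\{W_j\ge\hat t_j\}}}{1+N_j}
\le\alpha\,\E\sum_{j\in\mathcal D}\frac1{1+N_j},\qquad\mathcal D\equiv\{j:W_j\le-\hat t_j\}.
\]
Take $i,j\in\mathcal D$ with $\hat t_i\le\hat t_j$.
Both $W_i$ and $W_j$ are at most $-\hat t_i$, so flipping either one produces the same counts at $\hat t_i$.
Hence $\hat t_j\le\hat t_i$.
All members of $\mathcal D$ thus share one threshold, so $1+N_j\ge|\mathcal D|$ for $j\in\mathcal D$, and the last sum is at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The kept set $\mathcal J$ is determined by $\mathbf L_{-j}$ and the event $\{L_j\ne0\}$.
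The inequality of Lemma~\ref{lem:odds} therefore persists, for null $j\in\mathcal J$, after conditioning on $\mathcal J$.
Apply Lemma~\ref{lem:loo} given $(\mathcal V,\mathcal J)$, and average given $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdx}}
\begin{proof}
For a separable guide, \eqref{eq:orbit} is a product law.
The labels are then independent given $\mathcal V$.
Conditioning on $\mathcal J$ imposes a separate event on each label, so it preserves independence.
Lemma~\ref{lem:odds} gives the bound $1/(K+1)$.

For $K=1$, we use the following known result.
With the ordering and the nonnull signs fixed, the two procedures have the stated guarantees whenever the null signs are independent and each is positive with probability at most $1/2$.
For fair signs this is \citet[Theorem~1]{Luo23} and \citet[Theorem~3.1]{JS16}, and the extension to smaller probabilities is \citet[Lemma~B5]{FTMK26}.
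Apply it given $\mathcal V$, $\mathcal J$ and the nonnull signs, and average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
\begin{proof}
Write $T_j=\X_j^\top\y$, $I_j=[G_j,G_j+h)$ and $\Lambda=1/h+1/\sigma$.
Unconditionally, $T_j$ is normal with variance $\sigma^2$.
Its density $f$ is unimodal, so $\sum_{i\in\mathbb Z}f(x+ih)\le1/h+\max f\le\Lambda$ for every $x$.
Consequently, for $x\ge0$,
\begin{equation}\label{eq:edge}
\Prob(T_j-G_j\le x)\le\Lambda x,\qquad\Prob(G_j+h-T_j\le x)\le\Lambda x.
\end{equation}

Fix a value $g$ of the guide and the corresponding knockoffs.
Let $\y_\perp$ be the projection of $\y$ orthogonal to all the vectors $\X_j-\tilde\X_j$, and put $C_j=\X_j^\top\y_\perp$.
The Gram identities give
\[
T_j=C_j+Z_j/2,\qquad\tilde\X_j^\top\y=C_j-Z_j/2.
\]
Under \eqref{eq:model}, with these knockoffs fixed, $\y_\perp$ and the $Z_j$ are mutually independent.
The event $\{G=g\}$ is the intersection of the events $\{C_j+Z_j/2\in I_j\}$.
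Given $(G,\y_\perp)$, the active contrasts are therefore independent, and $Z_j$ is $\mathcal N(s_j\beta_j,2s_j\sigma^2)$ truncated to $C_j+Z_j/2\in I_j$.

We realise this conditional law as follows, independently over $j$.
Draw $Z_j^\circ$ from the untruncated law.
Set $Z_j=Z_j^\circ$ if $C_j+Z_j^\circ/2\in I_j$, and otherwise draw $Z_j$ afresh from the truncated law.
For inactive $j$, set $Z_j^\circ=0$.
The $Z_j^\circ$ have the required law given $G$.

Let $D$ be the $G$-measurable event $\{j\in\mathcal A,\ s_j|\beta_j|+\sigma\sqrt{2s_j}\le\delta\}$, and fix $\epsilon>0$.
If $G_j+\epsilon\le C_j\le G_j+h-\epsilon$ and $|Z_j^\circ|<2\epsilon$, then both $C_j\pm Z_j^\circ/2$ lie in $I_j$, so $Z_j=Z_j^\circ$ and $\rho_j=1$.
Markov's inequality gives $\Prob(D,|Z_j^\circ|\ge2\epsilon)\le\delta/(2\epsilon)$.

Suppose next that $D$ holds and $C_j<G_j+\epsilon$.
Put $m=G_j+\epsilon+s_j|\beta_j|/2$ and $v=\sigma\sqrt{2s_j}/2$.
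By monotone likelihood ratios, the conditional law of $T_j$ is stochastically smaller than $\mathcal N(m,v^2)$ truncated to $[G_j,\infty)$.
As $m\ge G_j$, the latter exceeds $m+v$ with probability at most $2\Phi(-1)<1/2$.
Thus $T_j-G_j\le\epsilon+\delta/2$ with conditional probability at least $1/2$.
By \eqref{eq:edge},
\[
\Prob(D,\ C_j<G_j+\epsilon)\le2\Lambda(\epsilon+\delta/2).
\]
The upper end of $I_j$ is treated symmetrically.

The probability in the theorem is therefore at most $4\Lambda\epsilon+2\Lambda\delta+\delta/(2\epsilon)$.
Choosing $\epsilon^2=\delta/(8\Lambda)$ gives $2\sqrt{2\Lambda\delta}+2\Lambda\delta$.
This is at most $5\sqrt{\Lambda\delta}$ if $\Lambda\delta\le1$, and otherwise the claim is trivial.
\end{proof}

\subsection{Key lemmas for the power comparisons}
For $\mu_j\ge0$ and $t_j\in[0,\infty]$, $j\in\Hone$, define
\[
\pi_\pm(\bmu,\mathbf t)\equiv\frac1k\sum_{j\in\Hone}\Phi(\pm\mu_j-t_j),\qquad
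\bar m(\bmu)\equiv\frac1k\sum_{j\in\Hone}(1\wedge\mu_j).
\]
Since $\Phi'\le1/2$, we have $\pi_+-\pi_-\le\bar m$.

We also use the following form of the Neyman--Pearson lemma.
Let $\xi\sim\mathcal N(\mu,1)$ with $\mu\ge0$, and let $\omega\equiv\Prob(\xi>0\mid|\xi|)=(1+e^{-2\mu|\xi|})^{-1}$.
For any event $E$, choose $t$ with $\Prob(|\xi|\ge t)=\Prob(E)$.
Because $\omega$ is nondecreasing in $|\xi|$,
\begin{equation}\label{eq:np}
\Phi(\mu-t)\ge\E(\omega1_E),\qquad\Phi(-\mu-t)\le\E\{(1-\omega)1_E\}.
\end{equation}

\begin{Lemma}\label{lem:upper}
Fix a knockoff matrix, and let $\y$ be Gaussian with covariance $v^2\I_n$.
For active $j$, let $\mu_j$ be the mean of $\xi_j\equiv Z_j/(v\sqrt{2s_j})$, and put $\mu_j=0$ otherwise.
Suppose that $\mu_j\ge0$ on $\Hone$ and $\mu_j\le0$ elsewhere.
If a signed-knockoff filter has power $\Pi$, then there is $\mathbf t$ with
\[
\pi_+(\bmu,\mathbf t)\ge\Pi-C/\sqrt k,\qquad\pi_-(\bmu,\mathbf t)\le\alpha\pi_+(\bmu,\mathbf t)+C/\sqrt k,
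\]
where $C$ depends only on $\alpha$.
After enlarging $C$, it follows that
\begin{equation}\label{eq:upper}
\Pi\le\min\Bigl\{\Phi\Bigl(\frac1k\sum_{j\in\Hone}\mu_j\Bigr),\ \frac{\bar m(\bmu)}{1-\alpha}\Bigr\}+\frac C{\sqrt k}.
\end{equation}
\end{Lemma}
\begin{proof}
Given the orbit, the set $\mathcal J=\{j:S_j=1\}$ and its ordering by score are fixed.
For $j\in\mathcal J$, $\sign(W_j)=\sign(\xi_j)$.
These signs are conditionally independent, and positive with probabilities $\omega_j=(1+e^{-2\mu_j|\xi_j|})^{-1}$.
The set $\mathcal C=\{j\in\mathcal J:|W_j|\ge\hat t\}$ is an initial segment of the ordering.
Let $R_1,N_1$ count the positive and negative signs in $\mathcal C\cap\Hone$, and let $R_0,N_0$ count those in $\mathcal C\setminus\Hone$.
By \eqref{eq:sss},
\[
N_1\le\alpha R_1+(\alpha R_0-N_0).
\]
The last term is a partial sum of conditionally independent variables in $[-1,1]$, each with mean at most $-(1-\alpha)/2$.
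By Hoeffding's inequality, its expectation is at most $C_0\equiv\sum_{i\ge1}i\,e^{-i(1-\alpha)^2/8}$.

Doob's $L^2$ maximal inequality gives $\E|R_1-\sum_{j\in\mathcal C\cap\Hone}\omega_j|\le\sqrt k$.
As $\E R_1=k\Pi$, we obtain
\[
\sum_{j\in\Hone}\E(\omega_j1_{\{j\in\mathcal C\}})\ge k\Pi-\sqrt k,\qquad
\sum_{j\in\Hone}\E\{(1-\omega_j)1_{\{j\in\mathcal C\}}\}\le\alpha k\Pi+C_0+\sqrt k,
\]
where inactive features contribute zero.
Apply \eqref{eq:np} with $E=\{j\in\mathcal C\}$, taking $t_j=\infty$ for inactive $j$.
This proves the first claim.
Concavity of $\Phi$ on $[0,\infty)$ and the inequality $\pi_+-\pi_-\le\bar m$ then give \eqref{eq:upper}.
\end{proof}

\begin{Lemma}\label{lem:slack}
For $\eta\in(0,1)$ there is $\zeta\in(0,\eta)$, depending only on $\alpha$ and $\eta$, with the following property.
If $\pi_+(\bmu,\mathbf t)\ge\eta$ and $\pi_-(\bmu,\mathbf t)\le\alpha\pi_+(\bmu,\mathbf t)+\zeta$, then some $\mathbf t'$ with entries in $[0,1/\zeta]\cup\{\infty\}$ satisfies
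\[
\pi_+(\bmu,\mathbf t')\ge\pi_+(\bmu,\mathbf t)-2\eta,\qquad\pi_-(\bmu,\mathbf t')\le\alpha\pi_+(\bmu,\mathbf t')-2\zeta.
\]
\end{Lemma}
\begin{proof}
Put $c=(1-\alpha)\eta/4$.
Since $\Phi(c-u)/\Phi(-c-u)\to\infty$ as $u\to\infty$, we can choose $u\ge0$ with $g\equiv\alpha\Phi(c-u)-\Phi(-c-u)>0$.
Set $\zeta=\eta cg/4$.
Then $\bar m\ge(1-\alpha)\eta-\zeta\ge2c$, so at least a proportion $c$ of the $\mu_j$ are at least $c$.
Put $t_j^0=u$ for these indices and $t_j^0=\infty$ for the others.
At $\mathbf t^0$, we have $\alpha\pi_+-\pi_-\ge cg$.

Use $t_j^0$ with probability $\eta$ and $t_j$ otherwise.
On average, $\pi_+$ falls by at most $\eta$, and $\alpha\pi_+-\pi_-\ge\eta cg-\zeta=3\zeta$.
By \eqref{eq:np}, each randomised cut-off can be replaced by a deterministic one without decreasing $\pi_+$ or increasing $\pi_-$.

Finally, consider each cut-off larger than $1/\zeta$.
Replace it by $\infty$ if $\mu_j\le1/(2\zeta)$, and by $0$ otherwise.
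This lowers the corresponding summand of $\pi_+$, and that of $\alpha\pi_+-\pi_-$, by at most $\Phi(-1/(2\zeta))\le\zeta$.
\end{proof}

The threshold in the next lemma is familiar from sparse Gaussian sequence models; see, for example, \citet{AC17}.

\begin{Lemma}\label{lem:screen}
In the setting of Section~\ref{sec:mcc}, let $\mathbf Y\mid\Hone\sim\mathcal N(\X\bbeta,v^2\I_n)$, with $v$ deterministic and $\limsup b^2/(2v^2\log p)<1$.
If a set $\mathcal B$ is computed from $\mathbf Y$ and independent randomness, and always has size at most $2\log^2p$, then $\E|\mathcal B\cap\Hone|=o(k)$.
\end{Lemma}
\begin{proof}
Generate $\Hone=\mathcal H'\cup\{j\}$ by drawing a uniform $(k-1)$-subset $\mathcal H'$ and then a uniform $j\notin\mathcal H'$.
Then $\E|\mathcal B\cap\Hone|/k=\Prob(j\in\mathcal B)$.
Since $\|\X_j\|=1$, the log likelihood ratio $\ell$ of support $\Hone$ against support $\mathcal H'$ is $\mathcal N(b^2/(2v^2),b^2/v^2)$ under the former.
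Choose $\lambda$ strictly between the limit superior in the statement and $1$.
By a change of measure,
\[
\Prob_{\Hone}(j\in\mathcal B)\le p^\lambda\,\Prob_{\mathcal H'}(j\in\mathcal B)+\Prob_{\Hone}(\ell>\lambda\log p).
\]
The second term tends to zero by Chebyshev's inequality.
For each $\mathcal H'$, the average of the first term over $j$ is at most $2p^\lambda\log^2p/(p-k+1)\to0$.
\end{proof}

\begin{Lemma}\label{lem:contiguity}
Let $\tau$ be deterministic, with $u\equiv s_y^2/\tau^2-1=O_P(n^{-1/2})$.
Any sequence of events whose probability vanishes when $\tilde\y$ is drawn with noise level $\tau$ also has vanishing probability when it is drawn with noise level $s_y$.
\end{Lemma}
\begin{proof}
The two experiments differ only in the law of $\tilde\y$ given $\y$.
Under the second, $\chi\equiv\|\tilde\y-\y\|^2/s_y^2$ is $\chi^2_n$, and the log likelihood ratio against the first is
\[
\ell=\frac n2\{u-\log(1+u)\}+\frac u2(\chi-n)=O_P(1).
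\]
The claim follows from $\Prob_{s_y}(E)\le e^M\Prob_\tau(E)+\Prob_{s_y}(\ell>M)$, letting $n\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
We prove the claim with $4\eta$ in place of $\eta$, for $\eta\in(0,1)$.
Take $\zeta$ from Lemma~\ref{lem:slack}.
We may restrict attention to problems with $\Pi^*\ge2\eta$.
Write $\theta_j=\beta_j/\sigma$.

Apply Lemmas~\ref{lem:upper} and~\ref{lem:slack} to an oracle filter with power $\Pi^*-o(1)$.
For large $k$, we obtain $\mathbf s^*$ with $\diag\{\mathbf s^*\}\preceq2\Sig$, and cut-offs $t_j^*\in[0,1/\zeta]\cup\{\infty\}$, such that with $\mu_j^*=\theta_j\sqrt{s_j^*/2}$,
\begin{equation}\label{eq:oracleplan}
\pi_+(\bmu^*,\mathbf t^*)\ge\Pi^*-2\eta-o(1),\qquad\pi_-(\bmu^*,\mathbf t^*)\le\alpha\pi_+(\bmu^*,\mathbf t^*)-2\zeta.
\end{equation}

By Assumption~\ref{ass:screen}, there is a deterministic $\epsilon_n\to0$ such that the $G$-measurable set
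\[
\mathcal B\equiv\{j\in\Hone\cap\Shat_0:|\hat\theta_j/\theta_j-1|\le\epsilon_n\}
\]
omits only $o_P(k)$ elements of each of $\Hone$ and $\Shat_0$.
We repeatedly use the following fact.
Multiplying $\mu$ and $t$ by factors tending to one changes $\Phi(\pm\mu-t)$ by $o(1)$, uniformly over $\mu\ge0$ and $t\in[0,1/\zeta]\cup\{\infty\}$.

We first exhibit a good plan.
On $\mathcal B$, take $s_j=s_j^*\wedge\hat\theta_j^{-3/2}$ and $t_j=t_j^*$.
Elsewhere, take $s_j=0$ and $t_j=\infty$.
This satisfies the matrix constraint and, for large $n$, the caps.
Where the cap binds, $\mu_j^*\ge\theta_j\sqrt{s_j/2}=\theta_j\hat\theta_j^{-3/4}/\sqrt2\to\infty$ uniformly, so capping changes $\Phi(\pm\mu_j-t_j)$ by $o(1)$.
Since $\Sig\succ0$, mixing $\mathbf s$ with a small feasible vector that is positive on $\Shat_0$ makes it a plan, and changes $\hat\pi_\pm$ by as little as we wish.
This plan has $\hat\pi_\pm=\pi_\pm(\bmu^*,\mathbf t^*)+o_P(1)$, so by \eqref{eq:oracleplan} it is admissible with probability tending to one.
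On that event, the plan chosen in Stage~2 satisfies
\begin{equation}\label{eq:chosen}
\hat\pi_+\ge\Pi^*-3\eta-o_P(1),\qquad\hat\pi_-\le\alpha\hat\pi_+-\zeta.
\end{equation}

Now consider the chosen plan.
For $j\in\mathcal B$ and large $n$, the cap gives
\[
s_j\beta_j+\sigma\sqrt{2s_j}\le\delta_n\equiv3\sigma\bigl(\theta_{\min}^{-1/2}+\theta_{\min}^{-3/4}\bigr)=o(\sigma),
\]
where $\theta_{\min}=\min_{j\in\Hone}\theta_j$.
Sum the bound of Theorem~\ref{thm:free} over the fixed set $\Hone$.
It shows that all but $o_P(k)$ members of $\mathcal B$ have $\rho_j=1$ and $Z_j=Z_j^\circ$.

Every nonzero statistic of Stage~2 has $S_j=1$.
Given $G$, the $Z_j^\circ$ are independent, and
\[
\Prob\bigl(\pm Z_j^\circ\ge t_j\hat\sigma\sqrt{2s_j}\bigm| G\bigr)=\Phi\bigl(\pm\theta_j\sqrt{s_j/2}-t_j\hat\sigma/\sigma\bigr).
\]
By Chebyshev's inequality, the numbers of kept positive and negative statistics are therefore $k\hat\pi_++o_P(k)$ and $k\hat\pi_-+o_P(k)$.
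By \eqref{eq:chosen}, the threshold $t=1$ satisfies \eqref{eq:sss} with probability tending to one.
On that event, $\mathrm{TPP}=\hat\pi_++o_P(1)\ge\Pi^*-3\eta-o_P(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mcc}}
\begin{proof}
Here $k\asymp\log p$ and $\|\X\bbeta\|^2=O(\sigma^2\log^2p)$.
Hence $\|\y\|^2/n$ and $s_y^2$ both equal $\sigma^2\{1+O_P(n^{-1/2})\}$.
Since $\mathbf 1^\top\Sig\mathbf 1=1$, every knockoff matrix satisfies
\begin{equation}\label{eq:budget}
\sum_{j=1}^ps_j\le2.
\end{equation}
Moreover, $\Sig^{-1}=p(\I_p+\mathbf 1\mathbf 1^\top)/(p+1)$, whose $m\times m$ principal submatrices have largest eigenvalue less than $m+1$.
The common separation $2/(m+1)$ therefore satisfies $\diag\{\mathbf s\}\preceq2\Sig$ on any set of $m$ features.

(a) For an oracle filter, $\mu_j=b\sqrt{s_j/2}/\sigma$ on $\Hone$.
By \eqref{eq:budget} and the Cauchy--Schwarz inequality, the average of these $\mu_j$ is at most $b/(\sigma\sqrt k)\to\mu$.
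The first claim follows from \eqref{eq:upper}.
If $r<1$, Lemma~\ref{lem:screen} with $v=\sigma$ shows that outcomes with $|\Shat|\le\log^2p$ contribute $o(1)$ to the power.
On all other outcomes the FDP is at least $1-k/\log^2p\to1$, so these have probability at most $\alpha+o(1)$.

(b) The variable $\X_j^\top\y$ is normal with variance $\sigma^2$ and mean $(1+1/p)\beta_j-kb/p$.
The null means are negative, and $G_j\le\X_j^\top\y$.
With probability tending to one, $\hat\sigma\ge\sigma(1-n^{-1/4})$.
Since $p\,\Phi\{-(1-n^{-1/4})\sqrt{2\log p}\}\to0$, no null is screened in, with probability tending to one.
A union bound also gives $\min_{j\in\Hone}G_j\ge b-O_P(\sigma\sqrt{\log k})=b\{1-o_P(1)\}$.
As $r>1$, we conclude that $\Prob(\Shat_0=\Hone)\to1$.

On that event, the filter uses the fixed knockoffs associated with $\Hone$.
Their standardised contrasts are independent normal variables with unit variance and mean $b/(\sigma\sqrt{k+1})\to\mu$.
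With probability tending to one, $h$ takes one of at most two deterministic values in $[\sigma/4,2\sigma]$.
Apply Theorem~\ref{thm:free} to each of these values and to the fixed knockoffs, with
\[
\delta=2b/(k+1)+2\sigma/\sqrt{k+1}=o(\sigma).
\]
It shows that only $o_P(k)$ features are discarded.
The kept positive and negative statistics thus number $k\Phi(\mu)+o_P(k)$ and $k\Phi(-\mu)+o_P(k)$.
Since $\Phi(-\mu)<\alpha\Phi(\mu)$, SSS+ selects all the kept positive statistics with probability tending to one.

(c) and (d) First let $\tau$ be deterministic.
By passing to subsequences, we may assume that $\kappa\to\kappa_0\in[0,1]$.
Given $\Hone$, $\tilde\y$ and any seed, Lemma~\ref{lem:upper} applies with $v=\sigma\sqrt\kappa$ and, by \eqref{eq:shrink}, with $\mu_j=\beta_j\sqrt{\kappa s_j/2}/\sigma$.

If $r(1-\kappa_0)\ge1$, then \eqref{eq:budget} bounds the average of the $\mu_j$ over $\Hone$ by $\mu\sqrt{\kappa_0}+o(1)\le\mu_r+o(1)$.
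The bound in (d) follows from \eqref{eq:upper}.

If $r(1-\kappa_0)<1$, let $\mathcal B=\{j:s_j>1/\log^2p\}$, which has size at most $2\log^2p$ by \eqref{eq:budget}.
Lemma~\ref{lem:screen}, with $\mathbf Y=\tilde\y$ and $v^2=\sigma^2/(1-\kappa)$, gives $\E|\mathcal B\cap\Hone|=o(k)$.
Outside $\mathcal B$, we have $\mu_j\le b/(\sigma\log p)\to0$.
Thus $\E\,\bar m(\bmu)\to0$, and the power tends to zero by \eqref{eq:upper}.
This completes the proof of (d).

For $\tau=\sigma$ and $r<2$, we are in the second case, so $\mathrm{TPP}\to0$ in probability.
Lemma~\ref{lem:contiguity} transfers this conclusion to the same rules run with $\tau=s_y$, which proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ceiling}}
\begin{proof}
Let $\tau$ be deterministic.
For active $j\in\Hone$, put $\mathbf u_j=(\X_j-\tilde\X_j)/\sqrt{2s_j}$.
These vectors are orthonormal.
They lie in the fixed space $V=\{\X_i:i\notin\Hone\}^\perp$, which has dimension $n-p+k$.
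Since $\mathbf u_j^\top\tilde\y=0$, the standardised mean in \eqref{eq:shrink} is
\[
\mu_j=\frac{\sqrt\kappa}\sigma\,\mathbf u_j^\top\X\bbeta=-\frac{\sqrt\kappa}\sigma\,\mathbf u_j^\top(\tilde\y-\X\bbeta).
\]
Set $\mu_j=0$ for inactive $j$.
The vector $\tilde\y-\X\bbeta$ is $\mathcal N(\mathbf 0,(\sigma^2+\tau^2)\I_n)$.
Bessel's inequality in $V$ therefore gives $\sum_{j\in\Hone}\mu_j^2\le(\tau^2/\sigma^2)\chi$, where $\chi\sim\chi^2_{n-p+k}$.

A feature can be selected only if $Z_j>0$.
Given $\tilde\y$ and the knockoffs, the proportion of $j\in\Hone$ with $Z_j>0$ has variance at most $1/k$, and mean at most
\[
\frac1k\sum_{j\in\Hone}\Phi(\mu_j)\le\Phi\Bigl(\frac\tau\sigma\sqrt{\chi/k}\Bigr),
\]
because $x\mapsto\Phi(\sqrt x)$ is increasing and concave.
A second application of Jensen's inequality proves the first claim.

For the second claim, take $\tau^2=\E s_y^2=\sigma^2\{1+o(1)\}$.
At this deterministic noise level, the preceding bounds give $\mathrm{TPP}\le\Phi\bigl(\sqrt{1+(n-p)/k}\bigr)+o_P(1)$.
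Since $\operatorname{Var}(s_y^2)=O(\sigma^4/n)$, Lemma~\ref{lem:contiguity} transfers this bound to the noise level $s_y$.
As the TPP is bounded, the bound on the power follows.
\end{proof}

\end{document}
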